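\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mean}{\mathsf{Mean}}

\title{Optimal Rates of Convergence to Stationary Points\\ in Quantum Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many quantum queries to a stochastic gradient oracle are needed to find a point where a nonconvex function on $\R^d$ has gradient norm at most $\alpha$. For mean-squared smooth oracles we give an algorithm that makes $\tilde O(\min\{\sqrt d\,\alpha^{-2},\alpha^{-3}\})$ queries. Earlier quantum algorithms make $\tilde O(\sqrt d\,\alpha^{-5/2})$ and $\tilde O(\sqrt d\,\alpha^{-7/3})$ queries. We prove a matching lower bound in every dimension $d\ge C\log^2(1/\alpha)$. In the same dimensions we show that classical algorithms need $\tilde\Omega(\alpha^{-3})$ queries, so the speedup is provable and lasts until $d\approx\alpha^{-2}$. We also obtain the tight rate $\tilde\Theta(n+\sqrt{\min\{d,n\}}\,\alpha^{-2})$ for sums of $n$ functions, the tight rate $\tilde\Theta(\min\{\sqrt d\,\alpha^{-3},\alpha^{-4}\})$ without mean-squared smoothness, and the tight dependence on $d$ and $\alpha$ for convex objectives. The algorithm adapts a tree-based gradient estimator from differentially private optimization.
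\end{abstract}

\section{Introduction}
Quantum computers estimate expectations faster than classical ones, and stochastic optimization consists largely of estimating expectations. It is natural to ask how much of this advantage survives inside an optimization loop. A basic test case is nonconvex optimization, where the goal is a point with gradient norm at most $\alpha$. With mean-squared smooth stochastic gradients, the classical complexity in high dimension is $\Theta(\alpha^{-3})$ \cite{FLLZ18,ACD23}. Sidford and Zhang \cite{SZ23} gave a quantum algorithm with $\tilde O(\sqrt d\,\alpha^{-5/2})$ queries, and Liu, Guan, He and Lui \cite{LGHL24} lowered the exponent to $7/3$.

Two questions remained. The first is the correct rate. The second is whether there is any speedup at all: these algorithms beat $\alpha^{-3}$ only in low dimension, while the classical lower bound requires high dimension.

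\subsection{Contributions}
We answer both questions. Table~\ref{tab} lists the results.

Our first result is an algorithm for the mean-squared smooth setting with query complexity $\tilde O(\min\{\sqrt d\,\alpha^{-2},\alpha^{-3}\})$ (Theorem~\ref{thm:upper}). Our second is a lower bound that matches it in all parameters, up to logarithms, once $d$ exceeds a squared logarithm (Theorem~\ref{thm:lower}).

The hard instances have three further consequences. The classical rates $\alpha^{-3}$ and $\alpha^{-4}$ of \cite{ACD23} are already optimal in polylogarithmic dimension. The $\tilde O(\sqrt d\,\alpha^{-3})$ algorithm of \cite{SZ23}, which does not use mean-squared smoothness, is optimal whenever it beats stochastic gradient descent. Finally, $\tilde\Omega(\alpha^{-2})$ quantum queries are needed in these dimensions even when gradients are exact.

We then settle the finite-sum problem under mean-squared smoothness (Theorem~\ref{thm:finite}). We close by showing that the same algorithm has the optimal dependence on $d$ and $\alpha$ for convex objectives (Theorem~\ref{thm:convex}).

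\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|cl|c|}
\hline
Setting & \multicolumn{2}{c|}{Tight quantum rate} & Earlier quantum upper bound\\
\hline\hline
Mean-squared smooth & $\frac{\sqrt d}{\alpha^2}\wedge\frac1{\alpha^3}$ & (Thms.~\ref{thm:upper}, \ref{thm:lower}) & $\frac{\sqrt d}{\alpha^{7/3}}$ \cite{LGHL24}\\ \hline
Bounded variance & $\frac{\sqrt d}{\alpha^3}\wedge\frac1{\alpha^4}$ & (Thm.~\ref{thm:lower}) & $\frac{\sqrt d}{\alpha^3}$ \cite{SZ23}\\ \hline
Finite sum & $n+\frac{\sqrt{d\wedge n}}{\alpha^2}$ & (Thm.~\ref{thm:finite}) & $n+\frac{(dn)^{1/3}+\sqrt d}{\alpha^2}$ \cite{ZZF24}\\ \hline
Convex, mean-squared smooth & $\frac{\sqrt d}{\alpha}\wedge\frac1{\alpha^2}$ & (Thm.~\ref{thm:convex}) & $\frac d\alpha$ for excess risk \cite{MOSZ25}\\ \hline
\end{tabular}
\caption{Query complexity as a function of $d$, $n$ and $\alpha$, up to logarithms, for $d$ at least polylogarithmic. Here $a\wedge b=\min\{a,b\}$.}
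\label{tab}
\end{table}

\subsection{Our Techniques}
The upper bounds rest on an idea of Arora, Bassily, Gonz\'alez, Guzm\'an, Menart and Ullah \cite{ABG23}. To find stationary points privately, they estimate gradient variations with noise proportional to the distance between iterates. They control that distance by normalized steps, and they arrange the variations in binary trees of fixed depth. The tree pays off because the privacy error of a mean of $b$ samples decays like $\sqrt d/b$, rather than $1/\sqrt b$.

Quantum mean estimation with $b$ queries also has error $\sqrt d/b$ \cite{CHJ22}. The cost of estimating a variation is therefore \emph{linear} in the distance it spans. Every level of the tree then has the same total cost, which is proportional to the length of the optimization path. Algorithm~\ref{alg} is the tree-based method of \cite{ABG23} with the private estimator replaced by a quantum one.

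The lower bounds need a new construction. We force the algorithm to learn a long sequence of secret vectors, one after another, each through a hard mean estimation problem. The standard chains \cite{CDHS20,ACD23} spend at least one new dimension per link. Our function instead reuses a logarithmic number of blocks of coordinates. It remembers past progress through checkpoints of geometrically increasing size, which keeps it smooth. The combinatorial part of the analysis is a short direct product argument.

\subsection{Related Work}
The classical rates are attained by stochastic gradient descent \cite{GL13} and by SPIDER \cite{FLLZ18}, which introduced the normalized steps used here. Trees of gradient variations were used for private convex optimization in \cite{AFKT21,BGN21} before their nonconvex use in \cite{ABG23}. The quantum methods of \cite{SZ23,LGHL24,ZZF24} follow the original SPIDER scheme and add one variation per step. Their errors accumulate over a whole phase, which costs a polynomial factor.

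Zhang and Li \cite{ZL23} ruled out quantum speedups for stationary points when $d$ is a large enough polynomial in $1/\alpha$. Like them, and like \cite{GKNS21}, we handle chains with the hybrid argument of \cite{BBBV97}. With exact gradients, low-dimensional bounds appear in \cite{Vav93,BM20,HZ23}. Hidden paths are a standard device there, and a clock coordinate was used for local search in \cite{Zha06}. Our Lemma~\ref{lem:key} is a direct product statement of the kind proved in \cite{KSW07}. Its proof combines the recursion of the recording method \cite{Zha19,HM21} with the counting argument of \cite{FGGS99}. We know of no earlier nonconvex lower bound that matches a quantum algorithm in the dimensions where a speedup is possible.

For Lipschitz convex objectives, excess risk $\epsilon$ can be reached with $\tilde O(d^{5/8}\epsilon^{-3/2})$ queries \cite{SZ23} or $\tilde O(d/\epsilon)$ queries \cite{MOSZ25}, and $\Omega(\sqrt d/\epsilon)$ queries are necessary for $d\le\epsilon^{-2}$ \cite{SZ23}. Those upper bounds do not assume smoothness. We reach $\tilde O(\sqrt d/\epsilon)$ under mean-squared smoothness.

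\section{Preliminaries}
Let $F:\R^d\to\R$ be differentiable with $F(0)-\inf F\le\Delta$. A seed $\xi$ has a known distribution on a finite set $\Xi$, and the stochastic gradient satisfies $\E_\xi\, g(w;\xi)=\nabla F(w)$. We call $w$ \emph{$\alpha$-stationary} if $\norm{\nabla F(w)}\le\alpha$. Consider the following conditions, for all $w,w'$:
\begin{align}
\E\norm{g(w;\xi)-\nabla F(w)}^2&\le\sigma^2,\label{eq:var}\\
\E\norm{g(w;\xi)-g(w';\xi)}^2&\le L^2\norm{w-w'}^2.\label{eq:mss}
\end{align}
The \emph{mean-squared smooth} setting assumes both. The \emph{bounded variance} setting assumes \eqref{eq:var} and that $\nabla F$ is $L$-Lipschitz. The \emph{finite-sum} setting assumes \eqref{eq:mss} and that $\xi$ is uniform on $[n]=\{1,\dots,n\}$. By Jensen's inequality, $\nabla F$ is $L$-Lipschitz in all three. We write
\[
X=\frac{L\Delta}{\alpha^2},\qquad Y=\frac\sigma\alpha,\qquad r=\min\{\sqrt d,Y\},
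\]
and assume $X,Y\ge1$ wherever they appear. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

\paragraph{Quantum queries:} As in \cite{SZ23}, a query applies the unitary
$|w,\xi,y\rangle\mapsto|w,\xi,y\oplus g(w;\xi)\rangle$.
All other operations are free. Vectors are stored with arbitrarily high finite precision. The upper bounds ignore rounding, as is customary. The lower bounds hold for every finite encoding.

\paragraph{Mean estimation:} We use the following known result.
\begin{lemma}[\cite{CHJ22,NY83}]\label{lem:mean}
Let $Z:\Xi\to\R^d$ satisfy $\E\norm{Z-\E Z}^2\le s^2$, and let $\eta>0$ and $\beta\in(0,1)$. There is a quantum algorithm $\Mean(Z,s,\eta,\beta)$ whose classical output is within distance $\eta$ of $\E Z$ with probability at least $1-\beta$. Up to factors polylogarithmic in $d$, $s/\eta$ and $1/\beta$, the number of its queries to $Z$ is
\[
1+\frac s\eta\min\Big\{\sqrt d,\frac s\eta\Big\}.
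\]
\end{lemma}
The first branch of the minimum is the multivariate quantum estimator of \cite{CHJ22}. The second is classical median-of-means estimation \cite{NY83}.

\section{Stationary Points of Stochastic Objectives}
\subsection{Algorithm with the Optimal Rate}
Algorithm~\ref{alg} takes steps of a fixed length $h$. Every $2^D$ steps it estimates the gradient from scratch. At any other time $t$, it adds a variation to the estimate made at an earlier time $t^-$, obtained by clearing the lowest nonzero bit of $t$. Long variations are expensive but rare, and every estimate is a sum of few terms.

\begin{algorithm}[ht]
\caption{Tree-based Quantum Spider}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\alpha$, relative error $\theta\le1/10$, depth $D$, iterations $T$, failure probability $\beta$
\STATE $w_0=0$, \ $h=\theta\alpha/L$, \ $\eta=\theta\alpha/(D+1)$
\FOR{$t=0,\dots,T-1$}
\IF{$2^D$ divides $t$}
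\STATE $G_t=\Mean\big(g(w_t;\cdot),\ \sigma,\ \eta,\ \beta/T\big)$
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $t$, and let $t^-=t-2^j$
\STATE $G_t=G_{t^-}+\Mean\big(g(w_t;\cdot)-g(w_{t^-};\cdot),\ 2^jLh,\ \eta,\ \beta/T\big)$
\ENDIF
\STATE \textbf{if} $\norm{G_t}\le3\alpha/4$ \textbf{then return} $w_t$
\STATE $w_{t+1}=w_t-hG_t/\norm{G_t}$
\ENDFOR
\STATE \textbf{return} $w_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Gradient tracking]\label{lem:track}
Assume \eqref{eq:var} and \eqref{eq:mss}. With probability at least $1-\beta$, every estimate computed by Algorithm~\ref{alg} satisfies $\norm{G_t-\nabla F(w_t)}\le\theta\alpha$. For $D=\lceil\log_2(Y/\theta)\rceil$, the algorithm makes $\tilde O(\theta^{-2}r(T+Y))$ queries.
\end{lemma}

A descent argument bounds $T$ and gives the following theorem. Both proofs are in Appendix~\ref{app:upper}.

\begin{theorem}[Quantum Spider]\label{thm:upper}
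In the mean-squared smooth setting, run Algorithm~\ref{alg} with $\theta=1/10$, $D=\lceil\log_2(10Y)\rceil$ and $T=\lfloor40X\rfloor+1$. It returns an $\alpha$-stationary point with probability at least $1-\beta$, and its query complexity is
\[
\tilde O\big(r(X+Y)\big)=\tilde O\left(\min\Big\{\sqrt d,\frac\sigma\alpha\Big\}\Big(\frac{L\Delta}{\alpha^2}+\frac\sigma\alpha\Big)\right).
\]
\end{theorem}
With $D=0$ the algorithm does not use \eqref{eq:mss}. It then recovers the known rate $\tilde O(rXY)$ for the bounded variance setting \cite{GL13,SZ23}.

\subsection{Lower Bound}
Both of these rates are optimal.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $X\ge C$, $Y\ge1$ and $d\ge C\log^2(XY)$. A quantum algorithm that finds an $\alpha$-stationary point with probability at least $1/2$ on every instance needs
\begin{enumerate}
\item $\tilde\Omega(r(X+Y))$ queries in the mean-squared smooth setting;
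\item $\tilde\Omega(rXY)$ queries in the bounded variance setting;
\item $\Omega(X/\log^2X)$ queries even if $g(w;\xi)=\nabla F(w)$ for all $\xi$.
\end{enumerate}
For classical randomized algorithms, the first two bounds hold with $Y$ in place of $r$. The hidden factors are polynomial in $\log(XY)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard function has a clock coordinate $\tau$ and several blocks of coordinates, which we call registers. Each time interval has a secret unit vector, or key. The function decreases in $\tau$ when the registers hold the current keys, and increases when they hold none of them. Holding one key switches on a noisy gradient that pulls a register towards the next key. As a result, every stationary point contains the last key.

The difficulty is that the gap in value between right and wrong keys grows with $\tau$. A smooth function needs a wide well to create a large gap, and moving into a wide well uses up much of the budget $\Delta$. We therefore make most wells narrow and shallow, and occasionally hand their total depth over to a wider one.

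\paragraph{Remaining Questions}
Theorem~\ref{thm:lower} does not cover dimensions below $\log^2(XY)$. Some restriction is needed, since faster methods exist in constant dimension \cite{BM20,HZ23}. Also, our hard instances are smooth only in the mean-squared sense. We do not prove a matching lower bound for the smaller class in which every $g(\cdot;\xi)$ is $L$-Lipschitz.

\section{Stationary Points of Finite Sums}
For finite sums no variance bound is available. We compute the first gradient exactly and use a single tree for the whole run.

\begin{theorem}\label{thm:finite}
In the finite-sum setting, an $\alpha$-stationary point can be found with probability at least $1-\beta$ using
\[
\tilde O\Big(n+\sqrt{\min\{d,n\}}\,\frac{L\Delta}{\alpha^2}\Big)
\]
quantum queries. If $X\ge C$ and $d\ge C\log^2(nX)$ for a universal constant $C$, then success probability $2/3$ requires this many queries, up to polylogarithmic factors.
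\end{theorem}
The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:scale}.

\section{Stationary Points of Convex Objectives}
By Lemma~\ref{lem:track}, the cost of the algorithm is governed by the length $Th$ of its path. For a convex objective, this length exceeds the distance to a minimizer by at most a logarithmic factor.

\begin{theorem}\label{thm:convex}
Assume \eqref{eq:var} and \eqref{eq:mss}. Let $F$ be convex with a minimizer $w^*$ of norm at most $R$, and let $\alpha\le LR/2$.
\begin{enumerate}
\item With suitable parameters and probability at least $1-\beta$, Algorithm~\ref{alg} returns $w$ with $\norm{\nabla F(w)}\le\alpha$ and $F(w)-F(w^*)\le2R\alpha$. It makes $\tilde O(r(LR+\sigma)/\alpha)$ queries.
\item If $r$ exceeds a universal constant, then $\Omega(r\sigma/\alpha)$ quantum queries are needed to achieve either $\norm{\nabla F(w)}\le\alpha$ or $F(w)-F(w^*)\le R\alpha/4$ with probability $1/2$.
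\end{enumerate}
\end{theorem}
The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:scale}. The second is the usual reduction from mean estimation, as in \cite{SZ23}. The bounds agree in $d$ and $\alpha$, and they agree in all parameters when $LR=O(\sigma)$. We do not determine the best dependence on $LR$ beyond that range.

\appendix
\section{Lower Bounds}\label{app:lower}
All constants in this appendix are universal.

\subsection{Hiding One Key}\label{app:key}
Fix integers $n\ge m\ge1$ and let $M=\lfloor n/m\rfloor$. Let $\xi$ be uniform on $\Xi=[n]$, and identify $[m]\times[M]$ with a subset of $\Xi$. A \emph{secret} is a uniformly random pair $(v,\pi)\in\{\pm m^{-1/2}\}^m\times[M]^m$, and $v$ is its \emph{key}. Define
\[
\hat v(\xi)=\begin{cases}n\,v_ie_i&\text{if $\xi=(i,\pi_i)$ for some $i\in[m]$},\\0&\text{otherwise}.\end{cases}
\]
Then $\E_\xi\hat v(\xi)=v$ and $\E_\xi\norm{\hat v(\xi)}^2=n$. In the oracle for $\hat v$, the zero vector is encoded by the zero string.

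\begin{lemma}\label{lem:key}
Suppose an algorithm makes $q\le m\sqrt M/800$ quantum queries to $\hat v$, or $q\le mM/800$ classical queries, and outputs $y\in\R^m$. Then
$\Pr[\norm{y-v}\le1/2]\le\rho:=4e^{-m/50}$.
\end{lemma}
\begin{proof}
If $\norm{y-v}\le1/2$, then $\ip{y/\norm y}{v}\ge\sqrt3/2$. So Hoeffding's inequality gives, for every fixed $y$,
\begin{equation}\label{eq:guess}
\Pr_v[\norm{y-v}\le1/2]\le e^{-3m/8}.
\end{equation}
Let $k=\lceil m/50\rceil$.

\emph{Quantum queries.} Defer all measurements. Regard the state as a vector-valued function of the independent variables $x_i=(v_i,\pi_i)$, with the $L^2$ norm. Let $E_i$ average over $x_i$. The operators $\Pi_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i$, for $A\subseteq[m]$, are orthogonal projections that sum to the identity. Write $\Pi_{=l}$, $\Pi_{\ge l}$ and $\Pi_{<l}$ for their sums over the indicated values of $|A|$. They commute with every gate that does not depend on the secret.

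A query $O$ is block diagonal in the seed, and so are these projections. The block $O_{ij}$ of the seed $(i,j)$ depends only on $x_i$, and is the identity unless $\pi_i=j$. The remaining blocks are the identity. Since $O_{ij}$ commutes with $E_{i'}$ for $i'\ne i$, it can change $A$ only by adding or removing $i$. Hence, for $l\ge1$ and any $\phi$ in this block,
\[
\Pi_{\ge l}O_{ij}\Pi_{<l}\phi=\Pi_{\ge l}(O_{ij}-1)\phi',\qquad\text{where }\phi'=E_i\Pi_{=l-1}\phi .
\]
As $\phi'$ does not depend on $x_i$, we have $\norm{(O_{ij}-1)\phi'}^2\le\frac4M\norm{\phi'}^2$. Summing squares over the blocks and using the triangle inequality, every state $\phi$ satisfies
\[
\norm{\Pi_{\ge l}O\phi}\le\norm{\Pi_{\ge l}\phi}+\frac2{\sqrt M}\norm{\Pi_{\ge l-1}\phi}.
\]
The initial state lies in the range of $\Pi_\emptyset$. By induction, the final state $\psi$ satisfies
\[
\norm{\Pi_{\ge k}\psi}\le\binom qk\Big(\frac2{\sqrt M}\Big)^k\le\Big(\frac{2eq}{k\sqrt M}\Big)^k\le(e/8)^k\le e^{-m/50}.
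\]

For each $\pi$, the remainder $\phi=\Pi_{<k}\psi$ has degree less than $k$ in $v$. Thus
\[
\phi(v,\pi)=\sum_{|A|<k}\phi_A(\pi)\prod_{i\in A}\operatorname{sign}(v_i),\qquad\sum_A\E_\pi\norm{\phi_A(\pi)}^2\le1 .
\]
The sum has $N\le(50e)^{m/50}\le e^{m/10}$ terms. Let $P_y$ project onto output $y$. By Cauchy--Schwarz, $\norm{P_y\phi(v,\pi)}^2\le N\sum_A\norm{P_y\phi_A(\pi)}^2$, and the right side does not depend on $v$. By \eqref{eq:guess},
\[
\E\sum_{y:\,\norm{y-v}\le1/2}\norm{P_y\phi(v,\pi)}^2\le Ne^{-3m/8}\le e^{-m/4}.
\]
The success probability is therefore at most $(e^{-m/50}+e^{-m/8})^2\le\rho$.

\emph{Classical queries.} Call a query lucky if it is the first to hit some $(i,\pi_i)$ and row $i$ has had fewer than $M/2$ earlier queries. Given the past, a query is lucky with probability at most $2/M$. So $k$ lucky queries occur with probability at most $\binom qk(2/M)^k\le e^{-m/50}$. Otherwise the algorithm sees at most $m/50+2q/M\le m/40$ coordinates of $v$. These contribute at most $1/\sqrt{40}$ to $\ip{y/\norm y}{v}$. The other coordinates are uniform given the transcript, and must contribute at least $0.7$. By Hoeffding's inequality this has probability at most $e^{-m/5}$.
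\end{proof}

\subsection{The Hard Function}
Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$. For $0<r_1<r_2$, let
\[
\chi_{r_1,r_2}(y)=1-S\Big(\frac{\norm y^2-r_1^2}{r_2^2-r_1^2}\Big).
\]
This cutoff is nonincreasing in $\norm y$. It equals $1$ for $\norm y\le r_1$ and $0$ for $\norm y\ge r_2$.

\paragraph{The schedule.} Define sequences $\mathcal S_0=(0)$ and $\mathcal S_j=(j,\mathcal S_{j-1},\mathcal S_{j-1},j)$. By induction, $\mathcal S_j$ has $3\cdot2^j-2$ entries, adjacent entries differ by at most one, and the sum of $2^i$ over its entries $i$ is $(2j+1)2^j$.

Fix $J\ge1$ and write $\mathcal S_J=(j_1,\dots,j_K)$. Draw $K$ independent secrets. From now on $v_1,\dots,v_K$ denote their keys and $\hat v_1,\dots,\hat v_K$ their oracles. Key $t$ has \emph{level} $j_t$ and \emph{scale} $\ell_t=2^{j_t}$. Put $\ell_0=\ell_{K+1}=2^J$. Define times by $p_0=0$ and $p_t-p_{t-1}=\ell_t$ for $0\le t\le K+1$. Let
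\begin{align*}
S_t(\tau)&=S\Big(\frac{\tau-p_{t-1}}{p_{t+1}-p_{t-1}}\Big)&&(1\le t\le K),\\
\nu_t(\tau)&=S\Big(\frac{\tau-p_{t-1}}{\ell_t}\Big)-S\Big(\frac{\tau-p_{t+1}}{\ell_{t+2}}\Big)&&(0\le t<K).
\end{align*}
Then $S_1\ge S_2\ge\dots\ge S_K$. The window $\nu_t\ge0$ equals $1$ on $[p_t,p_{t+1}]$ and vanishes outside $(p_{t-1},p_{t+2})$.

Adjacent scales differ by a factor of at most two, so $p_{t+1}-p_{t-1}\le3\ell_t$. For the same reason, the argument of $S$ in $S_t$ lies in $[1/6,5/6]$ on the interval displayed next. With $\kappa=6/\min_{[1/6,5/6]}S'$, we get
\begin{equation}\label{eq:rise}
\kappa\,\ell_tS_t'(\tau)\ge2\qquad\text{for }\frac{p_{t-1}+p_t}2\le\tau\le\frac{p_t+p_{t+1}}2 .
\end{equation}

\paragraph{Well depths.} For $t<K$, let $u(t)$ be the first index $s>t$ with $j_s\ge j_t$. It exists because $j_K=J$. Key $t$ will hand its depth over to key $u(t)$. Define
\[
c_t=\ell_t+\sum_{s:\,u(s)=t}c_s,\qquad W_t=c_t\,(S_t-S_{u(t)})\quad(t<K),\qquad W_K=c_KS_K .
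\]
Then
\begin{equation}\label{eq:wells}
W_t\ge0,\qquad\sum_tW_t=\sum_t\ell_tS_t,\qquad c_t\le6J\ell_t .
\end{equation}
The first claim follows from $S_t\ge S_{u(t)}$, and the second by collecting the coefficient of each $S_t$. For the third, $c_t$ is the sum of $\ell_s$ over all $s$ that reach $t$ by iterating $u$, including $t$ itself. For such $s$, every index in $[s,t]$ has level at most $j_t$. A maximal run of entries at most $j$ consists of two copies of $\mathcal S_j$, or one if $j=J$. Hence $c_t\le2(2j_t+1)\ell_t\le6J\ell_t$.

\paragraph{Registers.} A point $w$ consists of the clock $\tau\in\R$ and four registers in $\R^m$ for each level $0,\dots,J$. This takes $1+4(J+1)m$ coordinates, and any others are unused. The keys of each level are assigned to its four registers cyclically. Write $z_t$ for the register of key $t$, and let $y_t=z_t/\ell_t$.

The \emph{lifetime} of key $t$ is $I_t=(p_{t-2},p_{u(t)+1})$, with $I_K=(p_{K-2},\infty)$. The functions $W_t$, $\nu_{t-1}$ and $\nu_t$ vanish outside $I_t$, where we set $\nu_K=0$. Keys that share a register have disjoint lifetimes. Indeed, the next key at the level of $t$ has index at least $u(t)$, so the next key in its register has index at least $u(t)+3$.

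\paragraph{The function.} For $1\le t\le K$, let
\[
a_t=\chi_{1/4,1/3}(y_t-v_t),\qquad b_t=\chi_{1/3,1/2}(y_t-v_t),\qquad H_t=\ell_tH(y_t,v_t),
\]
where
\[
H(y,v)=\chi_{3,4}(y)\big(24-\norm y^2+2\ip yv\big).
\]
Put $b_0=1$ and $H_0=0$. Note that $a_t>0$ implies $b_t=1$. The function $H$ is affine in $v$. For a unit vector $v$ it equals $\chi_{3,4}(y)(25-\norm{y-v}^2)$, which lies in $[0,25]$. Define
\[
\Phi(w)=\sum_{t=0}^{K-1}\nu_t(\tau)\,(b_t+b_{t+1})\,(H_t+H_{t+1}).
\]
At most three windows are nonzero at any time. Also $|\nu_t'|=O(1/\ell_t)$ and $H_t+H_{t+1}\le75\ell_t$. Hence $|\partial_\tau\Phi|\le C_1$ for a constant $C_1$.

Define $B$ by $B(0)=0$ and $B'(\tau)=2S(2\tau/p_1-1)-1$. Thus $B'=-1$ for $\tau\le p_1/2$ and $B'=1$ for $\tau\ge p_1$. Let $V(w)$ be the sum, over all registers $z$, of $2^j(\norm z/2^j-1)_+^2$, where $j$ is the level of $z$. The hard function is
\[
F(w)=(C_1+1)\Big(B(\tau)-\kappa\sum_{t=1}^KW_t(\tau)\,a_t\Big)-\Phi(w)+V(w).
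\]
Obtain $f(w;\xi)$ from $F(w)$ by replacing $v_t$ with $\hat v_t(\xi)$ inside each $H_t$, leaving $a_t$ and $b_t$ unchanged. Let $g=\nabla_wf$. Since $H$ is affine in $v$, we have $\E_\xi\,g(w;\xi)=\nabla F(w)$.

\begin{lemma}[Regularity]\label{lem:reg}
There is a constant $C_0\ge1$ such that the following hold for all secrets. We have $F(0)-\inf F\le C_0J2^J$, and $\nabla F$ is $C_0J$-Lipschitz. Conditions \eqref{eq:var} and \eqref{eq:mss} hold with $\sigma=C_0\sqrt n$ and $L=C_0J\sqrt n$.
\end{lemma}
\begin{proof}
We have $F(0)\le0$, $B\ge-p_1$, $V\ge0$ and $\Phi=O(2^J)$. By \eqref{eq:wells}, $\sum_tW_ta_t\le p_K=(2J+1)2^J$. This proves the first claim.

Say that a function has \emph{size $A$ at scale $\ell$} if its derivatives of order $i=0,1,2$ have operator norm $O(A/\ell^i)$. Sizes multiply under products. At scale $\ell_t$, the functions $a_t,b_t,\nu_t$ have size $1$ and $H_t$ has size $\ell_t$. The function $W_t$ has size $J\ell_t$, by \eqref{eq:wells} and $\ell_{u(t)}\ge\ell_t$. None of the constants depends on $m$.

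So $W_ta_t$ has Hessian norm $O(J/\ell_t)$. At most four keys of each level are alive at any time, so these terms contribute $O(J\sum_j2^{-j})=O(J)$. Adjacent scales are comparable, so each of the at most three active terms of $\Phi$ has Hessian norm $O(1)$. Finally, $B'$ and $\nabla V$ are $O(1)$-Lipschitz. This proves the second claim.

For the noise, write $f(w;\xi)-F(w)=\sum_{t=1}^K\ip{\Psi_t(w)}{\hat v_t(\xi)-v_t}$, where
\[
\Psi_t=-2\big[\nu_{t-1}(b_{t-1}+b_t)+\nu_t(b_t+b_{t+1})\big]\,\ell_t\,\chi_{3,4}(y_t)\,y_t
\]
and the second summand is absent for $t=K$. The map $\Psi_t$ has size $\ell_t$ at scale $\ell_t$. So its Jacobian has norm $O(1)$ and is $O(1)$-Lipschitz. The Jacobian vanishes unless $\tau\in(p_{t-2},p_{t+2})$. Hence at most four indices contribute at one point, and at most eight at a pair of points. Both remaining claims follow from $\E_\xi\norm{\hat v_t(\xi)-v_t}^2\le n$ and Minkowski's inequality.
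\end{proof}

Say that $w$ \emph{exposes} key $t$ if $\norm{y_t-v_t}\le1/2$.

\begin{lemma}[No early stationary points]\label{lem:stat}
If $\norm{\nabla F(w)}\le1/8$, then $w$ exposes key $K$.
\end{lemma}
\begin{proof}
We first prove the following claim.
\begin{quote}
Let $0\le t<K$ and $\tau\in[p_t,p_{t+1}]$. If $b_t+b_{t+1}\ge1$, then $a_s=1$ for each $s\in\{t,t+1\}$ with $s\ge1$.
\end{quote}
Since $\tau\in I_s$, no other key uses the register $z_s$ at this time. Write $y=y_s$ and $v=v_s$. Let $\partial$ denote the derivative in $z_s$ along the vector $y-v$. The cutoffs are radially nonincreasing, so $\partial a_s\le0$ and $\partial b_s\le0$. Also $\ip y{y-v}\ge\norm y(\norm y-1)$, which gives
\[
\partial H_s\le-2\chi_{3,4}(y)\norm{y-v}^2,\qquad\partial V\ge2(\norm y-1)_+^2 .
\]
All the functions $W_i,\nu_i,b_i,H_i$ are nonnegative, and $\nu_t(b_t+b_{t+1})\ge1$. Therefore
\[
\partial F\ge2\chi_{3,4}(y)\norm{y-v}^2+2(\norm y-1)_+^2\ge\tfrac12\norm{y-v}^2 .
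\]
The last step uses the first term if $\norm y\le3$. Otherwise it uses $\norm y-1\ge(\norm y+1)/2\ge\norm{y-v}/2$. On the other hand, $\partial F\le\norm{y-v}/8$. So $\norm{y-v}\le1/4$, which proves the claim.

Now let $U=B'(\tau)-\kappa\sum_sW_s'(\tau)a_s$. Since $|\partial_\tau F|\ge(C_1+1)|U|-C_1$, we must have $|U|<1$. We go through the possible values of $\tau$.

If $\tau\le0$, then $U=-1$, which is impossible.

If $\tau\in[0,p_1]$, the claim applies because $b_0=1$. So $a_1=1$ and $U=B'-\kappa\ell_1S_1'$. On the first half of the interval $B'=-1$, and on the second half \eqref{eq:rise} applies. In both cases $U\le-1$, which is impossible.

If $\tau\in[p_t,p_{t+1}]$ with $1\le t<K$, then $B'=1$. For $s\notin\{t,t+1\}$ we have $S_s'(\tau)=0$, and hence $W_s'(\tau)\le0$. If $a_t=a_{t+1}=0$, this gives $U\ge1$. Otherwise $b_t+b_{t+1}\ge1$, and the claim gives $a_t=a_{t+1}=1$. By \eqref{eq:wells} and \eqref{eq:rise},
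\[
\kappa\sum_sW_s'a_s\ge\kappa\sum_sW_s'=\kappa\big(\ell_tS_t'+\ell_{t+1}S_{t+1}'\big)\ge2,
\]
so $U\le-1$. Both outcomes are impossible.

Hence $\tau>p_K$. There $B'=1$ and $W_s'\le0$ for all $s<K$. So $U<1$ forces $a_K>0$, and $w$ exposes key $K$.
\end{proof}

\subsection{Query Complexity of the Chain}
\begin{lemma}\label{lem:chain}
There is a constant $C_2$ with the following property. Suppose $n\ge m\ge C_2(J+\log n)$. Finding a $1/8$-stationary point of $F$ with probability at least $1/2$, on average over the secrets, takes $\Omega(2^J\sqrt{mn})$ quantum queries to $g$, or $\Omega(2^Jn)$ classical ones. If $m\ge C_2J$, it takes at least $2^J$ quantum queries to $\nabla F$.
\end{lemma}
\begin{proof}
Obtain $f^{(k)}$ from $f$ by setting $a_t=b_t=0$ for all $t\ge k$. This function has two properties.
\begin{enumerate}
\item[(i)] If $w$ exposes no key $t\ge k$, then $f^{(k)}(\cdot;\xi)=f(\cdot;\xi)$ in a neighborhood of $w$.
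\item[(ii)] It does not depend on the secrets $t>k$, and it depends on secret $k$ only through $\hat v_k(\xi)$.
\end{enumerate}
Property (ii) holds because the terms of $\Phi$ with $t\ge k$ disappear. Let $O$ and $O^{(k)}$ be the gradient oracles of $f$ and $f^{(k)}$. Given the first $k-1$ secrets, $O^{(k)}$ can be simulated with two queries to $\hat v_k$, the second of which erases the answer.

Let $q=\lfloor m\sqrt M/1600\rfloor$ and consider an algorithm with $Kq$ queries. Split them into $K$ phases of $q$ queries. In the \emph{truncated run}, phase $k$ uses $O^{(k)}$ in place of $O$. Let $\phi_s$ be the state of this run before query $s$, and suppose this query is in phase $k$. Let $P_s$ project onto the query points that expose some key $t\ge k$.

Condition on all secrets except the $k$th. By (ii), preparing $\phi_s$ and measuring the query point is an algorithm with at most $2q$ queries to $\hat v_k$. By Lemma~\ref{lem:key}, it exposes key $k$ with probability at most $\rho$. The state is independent of each later key, so \eqref{eq:guess} applies to those. Hence $\E\norm{P_s\phi_s}^2\le K\rho$. In the same way, the output of the truncated run exposes key $K$ with probability at most $\rho$.

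By (i), $\norm{(O-O^{(k)})\phi_s}\le2\norm{P_s\phi_s}$. Replacing the oracles one at a time, the final states of the true and truncated runs differ in norm by at most $2\sum_s\norm{P_s\phi_s}$. By Minkowski's inequality, the true output exposes key $K$ with probability at most
\[
\big(\sqrt\rho+2Kq\sqrt{K\rho}\big)^2 .
\]
Since $K\le3\cdot2^J$ and $q\le n$, this is below $1/2$ when $C_2$ is large. By Lemma~\ref{lem:stat}, $Kq=\Omega(2^J\sqrt{mn})$ queries do not suffice.

For a classical algorithm, take $q=\lfloor mM/800\rfloor$. One query to $\hat v_k$ now simulates $O^{(k)}$. The two runs coincide until a query in some phase $k$ exposes a key $t\ge k$. So the success probability is at most $\rho+K^2q\rho<1/2$.

For exact gradients, truncate $F$ in the same way, so that $F^{(k)}$ depends only on $v_1,\dots,v_k$. Consider $K-1\ge2^J$ queries, and answer the $k$th with $\nabla F^{(k)}$. The state before query $k$ is independent of $v_k,\dots,v_K$, and the output is independent of $v_K$. The quantum calculation applies with $q=1$, using only \eqref{eq:guess}.
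\end{proof}

\subsection{Proofs of the Lower Bounds}\label{app:scale}
\begin{proof}[Proof of Theorem~\ref{thm:convex}, part 2]
Take $n=\lfloor Y^2/4\rfloor$, $m=\min\{d,n\}$ and a single secret, padded with zeros to dimension $d$. Let $f(w;\xi)=\frac\alpha R\norm w^2-2\alpha\ip w{\hat v(\xi)}$. The variance is at most $4\alpha^2n\le\sigma^2$, the smoothness is $2\alpha/R\le L$, and $w^*=Rv$. Moreover,
\[
\norm{\nabla F(w)}=2\alpha\norm{w/R-v},\qquad F(w)-F(w^*)=\alpha R\norm{w/R-v}^2 .
\]
Either guarantee gives $\norm{w/R-v}\le1/2$. By Lemma~\ref{lem:key}, this takes $\Omega(\sqrt{mn})=\Omega(rY)$ quantum queries, or $\Omega(Y^2)$ classical ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale the chain to $8\alpha\lambda f(w/\lambda;\xi)$, with $\lambda=\Delta/(8C_0\alpha J2^J)$. Its $\alpha$-stationary points correspond to the $1/8$-stationary points of $F$. Let $c=1/(64C_0^2)$. By Lemma~\ref{lem:reg}, the rescaled instance has initial gap at most $\Delta$, and it satisfies
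\begin{equation}\label{eq:budget}
\text{\eqref{eq:var} if }n\le cY^2,\qquad\text{$L$-smoothness if }J^22^J\le cX,\qquad\text{\eqref{eq:mss} if }J^22^J\sqrt n\le cX .
\end{equation}
For $Z\ge2$, let $J(Z)$ be the largest $J$ with $J^22^J\le Z$. Then $2^{J(Z)}=\Omega(Z/\log^2Z)$. Let $\Gamma=\log(XY)$. Each choice of $J$ below is $O(\Gamma)$. So the available register size $m_0=\lfloor(d-1)/(4J+4)\rfloor$ is $\Omega(d/\Gamma)$, which exceeds any prescribed multiple of $\Gamma$ when $C$ is large.

For part 3, apply Lemma~\ref{lem:chain} with exact gradients, $J=J(cX)$ and $m=m_0$. Fix a large constant $C'$. If $Y^2<C'\Gamma$, then part 3 implies all the other claims up to powers of $\Gamma$.

Now assume $Y^2\ge C'\Gamma$. Take $n=\lfloor cY^2\rfloor$ and $m=\min\{n,m_0\}$. The hypothesis of Lemma~\ref{lem:chain} holds, and it gives $\tilde\Omega(2^JrY)$ quantum queries or $\Omega(2^JY^2)$ classical ones. The choice $J=J(cX)$ proves part 2.

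For part 1, the quadratic instance above with $R=2\alpha/L$ has initial gap $2\alpha^2/L\le\Delta$. It gives the term $rY$, or $Y^2$ classically. This suffices if $cX<2Y$. Otherwise $J=J(cX/Y)$ meets the last condition in \eqref{eq:budget}, and gives the term $rX$, or $XY$ classically.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:finite}]
For odd $n$, deciding whether $x\in\{\pm1\}^n$ has sum $1$ or $-1$ takes $\Omega(n)$ quantum queries \cite{NW99}. For even $n$, fix one entry to zero. Let $f(w;i)=\frac L2\norm w^2-2n\alpha x_i\ip w{e_1}$. Then $\nabla F(w)=Lw-2\alpha(\sum_ix_i)e_1$, and the initial gap is $2\alpha^2/L\le\Delta$. The first coordinate of an $\alpha$-stationary point has the sign of $\sum_ix_i$. So $\Omega(n)$ queries are needed, which suffices if $cX<2\sqrt n$.

If $n<C'\log(nX)$, use part 3 of Theorem~\ref{thm:lower} with identical components. In the remaining case, use the rescaled chain with $J=J(cX/\sqrt n)$ and $m=\min\{n,m_0\}$. By \eqref{eq:budget} and Lemma~\ref{lem:chain}, it needs $\Omega(2^J\sqrt{mn})=\tilde\Omega(X\sqrt{\min\{d,n\}})$ queries.
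\end{proof}

\section{Missing Proofs for the Upper Bounds}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:track}]
Every step has length $h$, so $\norm{w_t-w_{t^-}}\le2^jh$ always holds. By \eqref{eq:var} and \eqref{eq:mss}, each call to $\Mean$ receives a valid variance bound, whatever the earlier outcomes were. By a union bound, all calls have error at most $\eta$ with probability at least $1-\beta$.

Passing from $t$ to $t^-$ clears one of the lowest $D$ bits. So $G_t$ is the sum of one gradient estimate and at most $D$ variation estimates, whose targets telescope to $\nabla F(w_t)$. The error is at most $(D+1)\eta=\theta\alpha$.

For the stated $D$, we have $2^jLh\le\sigma$ when $j<D$, and $2^D\ge Y$. By Lemma~\ref{lem:mean}, a call with parameter $s\le\sigma$ costs $\tilde O(1+\theta^{-2}rs/\alpha)$ queries. For each $j<D$ there are at most $T/2^j$ calls with $s=2^j\theta\alpha$, and together they cost $\tilde O(\theta^{-2}rT)$. There are at most $1+T/2^D$ calls from scratch, and together they cost $\tilde O(\theta^{-2}r(Y+T))$. Summing over the levels proves the lemma.
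\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Suppose $\norm{G_t-\nabla F(w_t)}\le\theta\alpha$. If the algorithm returns at iteration $t$, then $w_t$ is $\alpha$-stationary. Otherwise
\[
\norm{\nabla F(w_t)}\ge\alpha/2\qquad\text{and}\qquad F(w_{t+1})\le F(w_t)-\frac h2\norm{\nabla F(w_t)} .
\]
\end{lemma}
\begin{proof}
The two bounds on the gradient follow from the triangle inequality and $\theta\le1/10$. Next,
\[
\ip{\nabla F(w_t)}{G_t/\norm{G_t}}\ge\norm{G_t}-\theta\alpha\ge\norm{\nabla F(w_t)}-2\theta\alpha .
\]
By smoothness and $Lh=\theta\alpha$, the step decreases $F$ by at least $h(\norm{\nabla F(w_t)}-\frac52\theta\alpha)$. Finally, $\frac52\theta\alpha\le\alpha/4\le\norm{\nabla F(w_t)}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the event of Lemma~\ref{lem:track}, each step decreases $F$ by at least $h\alpha/4=\alpha^2/(40L)$. Taking all $T>40X$ steps would decrease it by more than $\Delta$. So the algorithm returns inside the loop, at an $\alpha$-stationary point. Lemma~\ref{lem:track} gives the query bound.
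\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:finite}]
Use the same $\theta$ and $T$, with $D=\lceil\log_2T\rceil$. Only $G_0$ is computed from scratch, and we compute it exactly with $n$ queries. Compute a variation exactly whenever that is cheaper than calling $\Mean$. Correctness follows as before. With $x=s/\eta\ge1$, a variation costs, up to logarithms,
\[
\min\{n,\ \sqrt d\,x,\ x^2\}\le x\sqrt{\min\{d,n\}}
\]
queries. At level $j$ we have $x=2^j(D+1)$, and there are at most $T/2^j$ calls. Summing over $j<D$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}, part 1]
Let $\Lambda=\ln(3LR/\alpha)\ge1$. Choose $\theta=1/(21\Lambda)$, $D=\lceil\log_2(Y/\theta)\rceil$ and $T=\lceil8R\Lambda/h\rceil+1$. Then $h\le\theta R$ and $(T-1)h\le9R\Lambda$. Also $T=O(\Lambda^2LR/\alpha)$, so Lemma~\ref{lem:track} gives the query bound. We work on the event of that lemma.

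Let $R_t=\norm{w_t-w^*}$. If the algorithm takes a step at time $t$, then convexity and $\norm{G_t}>3\alpha/4$ give $\ip{G_t/\norm{G_t}}{w_t-w^*}\ge-\frac43\theta R_t$. So, as long as $R_t\le2R$,
\[
R_{t+1}^2\le R_t^2+\tfrac83\theta hR_t+h^2\le R_t^2+7\theta hR .
\]
By induction, $R_t^2\le R^2+63\theta\Lambda R^2=4R^2$ at every iteration $t\le T-1$ that is reached.

Let $\delta_t=F(w_t)-F(w^*)$. Convexity gives $\delta_t\le2R\norm{\nabla F(w_t)}$. By Lemma~\ref{lem:descent}, each step therefore satisfies $\delta_{t+1}\le(1-\frac h{4R})\delta_t$. Smoothness gives $\delta_0\le LR^2/2$ and $\norm{\nabla F(w_t)}^2\le2L\delta_t$. If iteration $T-1$ is reached, then
\[
\norm{\nabla F(w_{T-1})}^2\le L^2R^2e^{-2\Lambda}=\alpha^2/9,
\]
and Lemma~\ref{lem:descent} shows that the algorithm returns there. In every case it returns some $w_t$ with $t\le T-1$, and this point satisfies $\norm{\nabla F(w_t)}\le\alpha$ and $\delta_t\le2R\alpha$.
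\end{proof}

\end{document}
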